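# Beyond Known Constants in Stochastic Optimization: Instance-Optimal Stopping Rules under Convexity Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample stopping rules for stochastic gradient methods take a curvature constant or a bound on the distance to the solution as input, and their certificates can exceed the true error by a wide margin. We show that neither input is needed, and we determine how tight a certificate can be. Our main tool is a randomized test of near-optimality that is valid for every convex objective with bounded stochastic gradients. It yields a nonasymptotic stopping rule for all such objectives with a bounded solution set. Suppose further that the objective has a positive definite Hessian $H$ at an interior minimizer, where the gradient noise has covariance $\Sigma\succ0$. As $\varepsilon\to0$, order $\operatorname{tr}(H^{-1}\Sigma)\log(1/\alpha)/\varepsilon$ stochastic gradients are then necessary and sufficient to certify accuracy $\varepsilon$ with confidence $1-\alpha$. Both bounds hold at every such instance, with universal constants. They show that certifying a solution can cost more than finding one, by an unbounded factor. We also construct a confidence sequence whose long-run width is of order $\lambda_{\max}(H^{-1}\Sigma)\log\log t/t$. This is the scale of the true error of an efficient estimator, and we prove that it cannot be improved.

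## 1 Introduction

Stochastic gradient methods are used when the objective cannot be evaluated, and for the same reason their error cannot be read off. Someone must still decide when to stop. Aolaritei, Lévy, Bach and Jordan [1] treat this decision as a problem of sequential inference. For a $\mu$-strongly convex objective with stochastic gradients bounded by $G$, they compute error bounds from the trajectory of stochastic gradient descent (SGD) that hold at all times at once. Their suboptimality bound decays like $G^2(\log(1/\alpha)+\log\log t)/(\mu t)$, and the realized squared gradient norms replace $G^2$ in its leading term.

Two difficulties remain. First, the user must supply $\mu$. A value that is too large voids the guarantee, and for problems as basic as logistic regression on $\mathbb R^d$ no valid $\mu>0$ exists. Second, the certificate is governed by $\mu$, whereas the error of a good estimator is governed by the Hessian and the noise covariance at the solution [15]. The experiments in [1] show a considerable gap between certificate and truth, and the authors leave open whether it can be reduced. Both difficulties lead to one question:

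> *How many stochastic gradients does it take to know that a convex problem has been solved?*

Without a curvature constant it is not obvious that any number suffices. A point with a tiny gradient may lie at the top of a long, almost flat valley. No estimate of that gradient excludes this, and the direction of the valley is unknown.

We answer the question by letting the algorithm spend part of its budget on probing. A probe asks the optimizer to produce a small prescribed gradient without moving far uphill. Along a descending valley this cannot be done for both signs of the prescribed gradient. We magnify the amount by which a probe misses and use it as the next target. A valley in any direction then makes the targets explode, while near a true solution they stay at the level of the noise.

### 1.1 Problem formulation

We minimize $f$ over a known closed convex set $\mathcal X\subseteq\mathbb R^d$, possibly unbounded, starting from a point $x_{\rm in}\in\mathcal X$. Write $\Delta(x)=f(x)-\inf_{\mathcal X}f$.

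**Assumption 1.1 (Convexity and bounded stochastic gradients).** The function $f:\mathcal X\to\mathbb R$ is convex. A query at $x\in\mathcal X$ returns a fresh draw $g\sim P(\cdot\mid x)$ with $\|g\|\le G$, where $G$ is known. The mean of $g$, denoted $\nabla f(x)$, is a subgradient of $f$ at $x$.

A pair $(f,P)$ satisfying Assumption 1.1 is an *instance*. Algorithms may be randomized and adaptive. Time is measured in queries, including those spent on certification. Throughout, $\alpha\in(0,1/4]$.

**Definition 1.2 (Validity).** A stopping time $\tau$ with output $\hat x$ is *$(\varepsilon,\alpha)$-valid* if, on every instance,
$$\mathbb P(\tau<\infty,\ \Delta(\hat x)>\varepsilon)\le\alpha .$$
A sequence $(\hat x_t,U_t)$, computed after $t$ queries, is an *$\alpha$-valid confidence sequence* if, on every instance,
$$\mathbb P(\forall t:\ \Delta(\hat x_t)\le U_t)\ge1-\alpha .$$

The next condition is used only to measure efficiency. Our algorithms do not know whether it holds, and they remain valid when it fails.

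**Assumption 1.3 (Local regularity).** The function $f$ has a minimizer $x^\star$ in the interior of $\mathcal X$ and is $C^2$ near $x^\star$, with $H=\nabla^2f(x^\star)\succ0$. The covariance $\Sigma(x)$ of $P(\cdot\mid x)$ is continuous at $x^\star$, and $\Sigma=\Sigma(x^\star)\succ0$.

We call such an instance *regular* and set
$$\Gamma=\operatorname{tr}(H^{-1}\Sigma),\qquad \Lambda=\lambda_{\max}(H^{-1}\Sigma).$$
If $f$ is $\mu$-strongly convex, then $\Lambda\le\Gamma\le\operatorname{tr}(\Sigma)/\mu\le G^2/\mu$. Each inequality can be loose by an arbitrary factor.

### 1.2 Contributions

(i) **A certificate under convexity alone.** We construct a finite-sample test of the claim $\Delta(a)\le\varepsilon$ that uses no problem constant other than $G$ (Theorem 2.2).

(ii) **A nonasymptotic stopping rule for general convex objectives.** Let $D$ be the unknown diameter of the set of $\varepsilon$-optimal points. Up to logarithmic factors, our rule stops after $G^2D^2/\varepsilon^2+\sqrt d\,GD/\varepsilon$ queries (Theorem 3.2). For strongly convex $f$, the leading term is the worst-case rate $G^2/(\mu\varepsilon)$ of [1], now obtained without knowing $\mu$.

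(iii) **The exact order of the certified stopping time.** One valid rule satisfies
$$\limsup_{\varepsilon\to0}\ \varepsilon\,\mathbb E\tau\lesssim\Gamma\log(1/\alpha)$$
on every regular instance (Theorem 4.2). No valid rule does better by more than a universal factor on any regular instance (Theorem 5.1). This is our main result.

(iv) **Confidence sequences at the scale of the true error.** One valid confidence sequence satisfies
$$\limsup_{t\to\infty}\ \frac{t\,U_t}{\log\log t}\lesssim\Lambda\quad\text{almost surely}$$
on every regular instance (Theorem 4.3). This too is optimal up to a universal factor, even among sequences that are given a strong convexity constant $\mu<\lambda_{\min}(H)$ (Theorem 5.2).

### 1.3 Related work

**Anytime-valid inference for stochastic optimization.** Aolaritei and Jordan [2] certify convex SGD given a bound on the distance to the solution, and [1] treats a known strong convexity constant. Bonnerjee and Ramdas [4] sharpen these envelopes by betting and extend them to other algorithms, including averaged SGD with known curvature and smoothness constants. Chang, Hu and Mostajeran [6] use paired queries to improve a conservative Hessian bound, starting from known local constants. Xie et al. [18] use plug-in variance estimates, and their coverage is asymptotic. In dimension one, Yu, Banerjee and Ritov [20] obtain finite-sample confidence sequences by bisection. For $d>1$, we know of no earlier published finite-sample certificate for this oracle that needs neither a curvature constant nor a distance bound.

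**Instance-dependent complexity.** The role of $H$ and $\Sigma$ in estimation is classical [7, 15], and [9] gives nonasymptotic versions. Zhu et al. [21] measure the difficulty of an individual convex function through linear tilts. These works do not ask the algorithm to know its own accuracy. Bachoc, Cesari and Gerchinovitz [3] characterize certified complexity in zeroth-order Lipschitz optimization.

**Sources of the techniques.** Averaging linear minorants underlies accuracy certificates on bounded domains [13, 14]. Our test exposes an unknown direction much as the power method with a random start does [12]. Re-optimizing under a random perturbation in order to bound an error also appears in wild refitting [16]. Our accounting of error probability is a form of the fallback procedure [17], and the restarts of Section 3 follow [10, 19]. The lower bounds use the standard change of measure of best-arm identification [11], and iterated-logarithm lower bounds go back to Farrell [8]. The new ingredients are the test of Section 2 and the alternatives of Lemma 5.3.

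### 1.4 Organization and notation

**Organization.** Section 2 constructs the test. Section 3 applies it to general convex objectives, and Section 4 to regular instances. Section 5 gives the lower bounds. Proofs are in Appendix A and supporting lemmas in Appendix B.

**Notation.** We write $\Pi$ for Euclidean projection onto $\mathcal X$ and $\mathsf N(0,S)$ for a centered Gaussian law. For regular instances, $\|v\|_H^2=v^\top Hv$ and $\|v\|_*^2=v^\top H^{-1}v$. The constants $C$, $C_0$ and those hidden in $\lesssim$ and $\gtrsim$ are universal. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on the instance and on $x_{\rm in}$.

## 2 Certificates under Convexity Alone

Fix a candidate $a\in\mathcal X$, called the *anchor*, and a tolerance $\varepsilon\ge0$. We first test the claim $\Delta(a)\le\varepsilon$ with constant error probability. We then make the test anytime-valid.

### 2.1 Probes and the amplification test

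A *probe* of length $n$ with target $\theta\in\mathbb R^d$ proceeds as follows. For $t=1,\dots,n$, a *steering rule* chooses $x_t\in\mathcal X$ from past information. We query $g_t$ at $x_t$, query $g_t'$ at a uniformly random point of the segment $[a,x_t]$, and set
$$Y_t=\langle g_t-g_t',\,x_t-a\rangle .$$
At the end, the steering rule supplies a pair $(\nu,h)$ such that $\langle\nu,y-a\rangle\le h$ for all $y\in\mathcal X$. This pair accounts for the constraints, and $(0,0)$ is always allowed. The *residual* and the *cost* of the probe are
$$r=\frac1n\sum_t g_t+\nu-\theta,$$
$$c=\Big(h+\frac1n\sum_tY_t\Big)_+ +\frac1n\Big(\sum_tY_t^2+4G^2\max_{t\le n}\|x_t-a\|^2\Big)^{1/2}.$$

A good steering rule approximately minimizes $f-\langle\theta,\cdot\rangle$, which keeps both quantities small. Validity will not depend on the rule.

**Definition 2.1 (Amplification test).** The test of size $n$ has $J=J(n)=2+\lceil\frac14\log_2n\rceil$ rounds, with prescribed lengths $n_0,\dots,n_{J-1}$. Draw $\theta_0\sim\mathsf N(0,G^2I/n^2)$. In round $j=0,\dots,J-1$:

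1. Run two probes of length $n_j$, with targets $\theta_j$ and $-\theta_j$. Let $r_j^\pm$ be their residuals, and let $c_j$ be the larger of their costs.
2. Set $S_j=n_j^{-2}\big(G^2I+\sum g_tg_t^\top\big)$, where the sum runs over both probes.
3. Independently draw $\gamma_j^\pm$ uniformly from $[-1,1]$ and $\zeta_j\sim\mathsf N(0,S_j)$, and set
$$\theta_{j+1}=2^9\big(\gamma_j^+r_j^++\gamma_j^-r_j^-+\zeta_j\big).$$

The test *accepts* if $c_j\le2^{-11}4^j\varepsilon$ for every $j<J$ and $\|\theta_J\|\le G$.

The vector $\zeta_j$ can be accumulated as a sum of gradients with Gaussian multipliers, so no matrix needs to be stored.

**Theorem 2.2 (Validity of the test).** For every instance, every steering rule and all round lengths, if $\Delta(a)>\varepsilon$, then the test accepts with probability at most $1/4$.

The proof fixes a point $y$ with $f(a)-f(y)>\varepsilon$ and follows the scalar $\langle\theta_j,a-y\rangle$. Only the noise along this one direction matters, so there is no union bound over directions. The length of $a-y$ cancels, so no distance bound is needed.

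### 2.2 From the test to anytime-valid guarantees

Keep a counter $m$, initially $1$, and put $L_m=\lceil8\log(m(m+1)/\alpha)\rceil$. A *vote* on a claim $\Delta(a)\le\varepsilon$ runs $L_m$ independent copies of the test. It *succeeds* if at least half of them accept. The counter increases by one after each failed vote and is otherwise unchanged.

**Proposition 2.3 (Anytime validity).** Consider any sequence of votes whose claims, sizes and steering rules are chosen from past information. With probability at least $1-\alpha$, every successful vote concerns a true claim.

Successful votes use up no error probability. This is why $\log\log t$ is multiplied by $\Lambda$, and not by $\Gamma$, in Theorem 4.3.

## 3 Stopping Rules for General Convex Objectives

In this section we assume only that the set of minimizers is nonempty and bounded. Let $x^\star$ be any minimizer. For $\varepsilon>0$ define
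$$D_\varepsilon=\max\Big\{\operatorname{diam}\{x\in\mathcal X:\Delta(x)\le\varepsilon\},\ \frac\varepsilon G\Big\},\qquad N_\varepsilon=\frac{G^2D_\varepsilon^2}{\varepsilon^2}+\frac{\sqrt d\,GD_\varepsilon}{\varepsilon}.$$

**SGD steering.** Let $\epsilon_0=2^{-22}\varepsilon$ and $\eta=\epsilon_0/G^2$, and give every round length $n$. A probe runs projected SGD on the tilted objective:
$$x_1=a,\qquad x_{t+1}=\Pi\big(x_t-\eta(g_t-\theta)\big).$$
The vector $\nu_t=(x_t-x_{t+1})/\eta-(g_t-\theta)$ is normal to $\mathcal X$ at $x_{t+1}$. We may therefore take $\nu=\frac1n\sum\nu_t$ and $h=\frac1n\sum\langle\nu_t,x_{t+1}-a\rangle$.

**Proposition 3.1 (Acceptance under SGD steering).** If $\Delta(a)\le\epsilon_0$ and $n\ge CN_\varepsilon J(n)^2$, then the test accepts with probability at least $15/16$.

**The stopping rule.** Given integers $n$ and $K$, put $R_i=2^i\epsilon_0\sqrt n/(4G\sqrt{\log 8K})$. Starting from $x_{\rm in}$, perform stages $i=K-1,\dots,0$. Stage $i$ runs $n$ steps of SGD with stepsize $R_i/(G\sqrt n)$, projected onto the part of $\mathcal X$ within distance $R_i$ of its starting point. It passes its average iterate to the next stage. The last average is the anchor $a$, and we hold a vote on $\Delta(a)\le\varepsilon$ with tests of size $n$.

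At levels $p=2,3,\dots$, do this for every pair $(n,K)=(2^i,2^{p-i})$ with $1\le i<p$. Stop at the first successful vote and return its anchor.

**Theorem 3.2 (Certified stopping for general convex objectives).** This rule is $(\varepsilon,\alpha)$-valid. If the set of minimizers is nonempty and bounded, then
$$\mathbb E\tau\lesssim N_\varepsilon\,\ell^4\log\frac{\ell}{\alpha},\qquad\text{where }\ \ell=\log\Big(2+N_\varepsilon+\frac{G\|x_{\rm in}-x^\star\|}{\varepsilon}\Big).$$

For $\mu$-strongly convex $f$, the set of $\varepsilon$-optimal points has squared diameter at most $8\varepsilon/\mu$. Hence $N_\varepsilon\lesssim G^2/(\mu\varepsilon)+G\sqrt{d/(\mu\varepsilon)}$ whenever $\varepsilon\le G^2/\mu$. The theorem also covers kinks, active constraints and flat minima.

## 4 Refined Certificates under Local Regularity

We now replace $G$ and $D_\varepsilon$ by the local quantities $\Gamma$ and $\Lambda$, and we remove the logarithmic losses. Probes are steered by one Newton step. Round lengths decrease geometrically, so a test of size $n$ uses at most a constant multiple of $n$ queries.

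**The pilot.** Given a budget $B$, run $B$ steps of projected SGD from $x_{\rm in}$ with stepsize $1/(G\sqrt B)$, and let $\tilde x$ be the average iterate. Draw $\lceil B/(d+1)\rceil$ gradients at $\tilde x$ and at each point $\Pi(\tilde x+B^{-1/4}e_i)$.

Let $\hat H$ be the symmetrized finite-difference matrix of the batch means. Let $\hat\Sigma$ be the empirical second-moment matrix at $\tilde x$. Put $M=\hat H^{-1}$ if $\hat H\succ0$, and $M=I$ otherwise. Set $\hat\Gamma=\operatorname{tr}(M\hat\Sigma)$ and $\hat\Lambda=\lambda_{\max}(M\hat\Sigma)$.

For the analysis, let $\kappa=2^{-13}$. Fix a closed $\|\cdot\|_H$-ball $\mathcal N\subset\operatorname{int}\mathcal X$ centered at $x^\star$ on which
$$\|H^{-1/2}\nabla^2f(x)H^{-1/2}-I\|\le\kappa,\qquad \mathbb E[gg^\top\mid x]\preceq\tfrac32\Sigma .$$
The pilot is *good* if $\tilde x\in\mathcal N$, $\|H^{1/2}MH^{1/2}-I\|\le\kappa$, and both $\hat\Gamma/\Gamma$ and $\hat\Lambda/\Lambda$ lie in $[1/2,2]$. This has probability $1-O(B^{-1/2})$ by Lemma B.2.

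**An attempt of size $n$ at tolerance $\varepsilon$.** Start from $\tilde x$. For $j=J(n)-1,\dots,0$, update $x\leftarrow\Pi(x-M\bar g)$, where $\bar g$ averages $\lceil2^{-j}n\rceil$ gradients at $x$. The result is the anchor $a$.

Then hold a vote on $\Delta(a)\le\varepsilon$. Its $L=L_m$ tests have size $n'=\lceil n/L\rceil$ and round lengths $\lceil2^{-j}n'\rceil$. They use the steering rule
$$x_t\equiv\Pi(a+M\theta),\qquad(\nu,h)=(0,0).$$
An attempt uses at most $C(n+L)$ queries.

**Proposition 4.1 (Success of an attempt).** Fix a regular instance and condition on a good pilot. Let $n$ exceed a threshold depending only on the instance, and let $2\le L\le\sqrt n$ and $1\le z\le\log n$.

(i) With probability at least $1-4e^{-z}$, we have $\|a-x^\star\|_H^2\le81(\Gamma+\Lambda z)/n$.

(ii) If $\varepsilon\ge C_0(\Gamma L+\Lambda z)/n$, the vote succeeds with probability at least $1-5e^{-z}$.

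### 4.1 Stopping at a prescribed accuracy

For $m=1,2,\dots$, run a fresh pilot with budget $B_m=\lceil2^m\varepsilon^{-1/2}\rceil$. Then make an attempt at tolerance $\varepsilon$, of size
$$n=B_m+\big\lceil 6C_0L_m\min\{\hat\Gamma,\log B_m\}/\varepsilon\big\rceil .$$
Stop at the first successful vote and return its anchor.

**Theorem 4.2 (Instance-optimal stopping rule).** This rule is $(\varepsilon,\alpha)$-valid for every $\varepsilon>0$. On every regular instance,
$$\limsup_{\varepsilon\to0}\ \varepsilon\,\mathbb E\tau\ \lesssim\ \operatorname{tr}(H^{-1}\Sigma)\log(1/\alpha).$$

### 4.2 Confidence sequences

In epoch $k=1,2,\dots$, run a fresh pilot with budget $2^k$. Then make an attempt of size $2^k$ at tolerance
$$\varepsilon_k=2C_0\,2^{-k}\big(\hat\Gamma L_m+2\hat\Lambda\log(k+1)\big),$$
where $m$ is the current counter. Let $(\hat x_t,U_t)$ be the anchor and tolerance of the last successful vote completed by time $t$. Before the first success, use $(x_{\rm in},\infty)$.

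**Theorem 4.3 (Instance-optimal confidence sequence).** This sequence is $\alpha$-valid. On every regular instance, almost surely,
$$\limsup_{t\to\infty}\frac{t\,U_t}{\log\log t}\ \lesssim\ \lambda_{\max}(H^{-1}\Sigma).$$

For comparison, take a quadratic objective with additive i.i.d. noise. The empirical minimizer has error $\frac12\|\bar\xi_t\|_*^2$, where $\bar\xi_t$ is the average noise. By the law of the iterated logarithm, $t/\log\log t$ times this error has upper limit exactly $\Lambda$. The certificate therefore stays within a universal factor of the envelope of the true error, whatever the dimension and conditioning.

**Remark 4.4 (One rule with both guarantees).** Alternate the queries of the rules in Theorems 3.2 and 4.2, each at level $\alpha/2$, and stop when either one stops. The resulting valid rule satisfies both bounds. ♣

## 5 Lower Bounds

Theorems 5.1 and 5.2 hold at each regular instance, with its own oracle. They apply even to procedures designed for that one instance, as long as they are valid.

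**Theorem 5.1 (Lower bound for stopping rules).** For each $\varepsilon>0$, let $(\tau_\varepsilon,\hat x_\varepsilon)$ be $(\varepsilon,\alpha)$-valid. On every regular instance,
$$\liminf_{\varepsilon\to0}\ \varepsilon\,\mathbb E\tau_\varepsilon\ \gtrsim\ \operatorname{tr}(H^{-1}\Sigma)\log(1/\alpha).$$
If $f$ is $\mu$-strongly convex with $\mu\operatorname{tr}(H^{-1})\le1/64$, the same holds for rules that are valid only on $\mu$-strongly convex instances.

**Theorem 5.2 (Lower bound for confidence sequences).** Let $(\hat x_t,U_t)$ be $\alpha$-valid. On every regular instance, with probability at least $1-3\alpha$,
$$\limsup_{t\to\infty}\frac{t\,U_t}{\log\log t}\ \ge\ 2^{-13}\lambda_{\max}(H^{-1}\Sigma).$$
If $f$ is $\mu$-strongly convex with $\mu<\lambda_{\min}(H)$, the same holds for sequences that are valid only on $\mu$-strongly convex instances.

By Proposition 4.1(i), order $(\Gamma+\Lambda\log(1/\alpha))/\varepsilon$ queries suffice, as $\varepsilon\to0$, to *find* an $\varepsilon$-optimal point with probability $1-\alpha$. Theorem 5.1 thus separates finding from certifying. For $H=\Sigma=I$, the two costs are $(d+\log(1/\alpha))/\varepsilon$ and $d\log(1/\alpha)/\varepsilon$.

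Linear tilts of $f$ suffice for Theorem 5.2, but in Theorem 5.1 they would give only $\Lambda$ in place of $\Gamma$. To reach the trace, we carve a shallow valley in a random direction spread over the whole spectrum of $H$. The difficulty is to keep the function convex while hiding the valley from every query point.

**Lemma 5.3 (Hidden valleys).** Let $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $0<\lambda_1\le\dots\le\lambda_d$, and let $\Gamma=\sum_i1/\lambda_i$. There are convex functions $\Phi_s$ on $\mathbb R^d$ with Lipschitz gradients, indexed by $s\in\{\pm1\}^d$, with the following properties. Write $\varphi_s(x)=\frac12x^\top Hx-\Phi_s(x)$, and let $\mathbb E_s$ denote the uniform average over $s$.

(i) We have $0\le\varphi_s\le d$, and $\nabla\varphi_s$ is bounded.

(ii) We have $\Phi_s(x)\ge-1/16$ whenever $x^\top Hx\le1/64$. There are points $x_s$ with $\Phi_s(x_s)\le-1/8$ and $\mathbb E_s\,x_sx_s^\top\preceq H^{-1}/4$.

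(iii) For every $x\in\mathbb R^d$, $\ \mathbb E_s\|\nabla\varphi_s(x)\|^2\le2304/\Gamma$.

Finally, a two-point argument in the style of [21] shows that the first term of $N_\varepsilon$ is necessary function by function.

**Proposition 5.4 (Lower bound for general convex objectives).** Let $f$ have a nonempty bounded set of minimizers and a measurable selection of subgradients bounded by $G/2$. Suppose $D_\varepsilon\ge24\varepsilon/G$. Then $f$ has an oracle on which every $(\varepsilon,\alpha)$-valid rule satisfies $\mathbb E\tau\gtrsim G^2D_\varepsilon^2\varepsilon^{-2}\log(1/\alpha)$.

## 6 Summary of the Findings

Convexity and a gradient bound are enough for finite-sample certification. At regular instances, the optimal certified stopping time has order $\Gamma\log(1/\alpha)/\varepsilon$, and the optimal long-run width has order $\Lambda\log\log t/t$.

These results have three limitations. Our procedures choose their own queries, so they close the gap observed in [1] by probing and not by a sharper analysis of an unmodified SGD run. The efficiency bounds of Section 4 are asymptotic, although validity and Theorem 3.2 are not. The universal constants are very large, and we have neither optimized them nor run experiments.

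## A Proofs

### A.1 Proofs of Section 2

#### A.1.1 Proof of Theorem 2.2

Fix $y\in\mathcal X$ with $f(a)-f(y)>\varepsilon$, and put $u=a-y\neq0$. Let $\mathcal H_j$ be the history up to and including the draw of $\theta_j$. Define the almost surely positive quantities
$$s_j=\varepsilon+|\langle\theta_j,u\rangle|,\qquad \sigma_j=\max\big\{|\langle r_j^+,u\rangle|,\ |\langle r_j^-,u\rangle|,\ (u^\top S_ju)^{1/2}\big\},\qquad\omega_j=c_j+\sigma_j .$$

*Step 1: $\omega_j$ is rarely much smaller than $s_j$.* Consider the probe of round $j$ whose target $\theta$ satisfies $\langle\theta,u\rangle=-|\langle\theta_j,u\rangle|$. Which probe this is depends only on $\mathcal H_j$. Set $Z_t=Y_t+\langle g_t,u\rangle$, so that $|Z_t|\le b_t:=2G\|x_t-a\|+G\|u\|$.

Write $\mathbb E_{t-1}$ for expectation given the past and $x_t$. Integrating the subgradient along $[a,x_t]$ gives $\mathbb E_{t-1}\langle g_t',x_t-a\rangle=f(x_t)-f(a)$. By convexity,
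$$\mathbb E_{t-1}Z_t=f(a)-f(x_t)+\langle\nabla f(x_t),x_t-y\rangle\ge f(a)-f(y)>\varepsilon .$$
On the other hand, the definition of the residual and the bound $\langle\nu,y-a\rangle\le h$ give
$$\frac1{n_j}\sum_tZ_t=\frac1{n_j}\sum_tY_t+\langle\nu,y-a\rangle+\langle\theta+r,u\rangle\le\omega_j-|\langle\theta_j,u\rangle| .$$
Hence $\sum_t(\mathbb E_{t-1}Z_t-Z_t)\ge n_j(s_j-\omega_j)$. The triangle inequality in $\mathbb R^{n_j+1}$ gives $(\sum_tZ_t^2+\max_tb_t^2)^{1/2}\le n_j\omega_j$.

For $0<\lambda\le1/2$, Lemma B.1 therefore yields
$$\mathbb P(\omega_j\le\lambda s_j\mid\mathcal H_j)\le4\lambda^2 .$$
This bound is trivial for $\lambda>1/2$. Consequently,
$$\mathbb E\big[(s_j/\omega_j)^{1/2}\mid\mathcal H_j\big]\le\int_0^\infty\min\{1,4v^{-4}\}\,dv<2. \tag{1}$$

*Step 2: anticoncentration.* Given both probes of round $j$, the variable $2^{-9}\langle\theta_{j+1},u\rangle$ is a sum of three independent terms. One of them has density at most $1/(2\sigma_j)$. Thus $\beta_j=2^{-9}|\langle\theta_{j+1},u\rangle|/\sigma_j$ conditionally satisfies $\mathbb P(\beta_j\le\lambda)\le\lambda$, and so $\mathbb E\beta_j^{-1/2}\le2$. The same holds for $\beta_{-1}=n|\langle\theta_0,u\rangle|/(G\|u\|)$.

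Define
$$\rho_j=\frac{s_j}{2^8\omega_j\beta_j},\qquad \pi_j=\prod_{0\le i<j}\rho_i,\qquad Q_j=\pi_j\frac{s_j}{\omega_j}.$$
By (1), $\mathbb E[\rho_j^{1/2}\mid\mathcal H_j]\le1/4$. It follows that
$$\mathbb EQ_j^{1/2}\le2\cdot4^{-j},\qquad\mathbb E(n\pi_J/\beta_{-1})^{1/2}\le2\sqrt n\,4^{-J}\le1/8 .$$
By Markov's inequality, outside an event of probability at most $\sum_j2^{-j}/16+1/8\le1/4$,
$$Q_j\le2^{10}4^{-j}\ \text{ for all }j<J,\qquad n\pi_J<\beta_{-1}. \tag{2}$$

*Step 3: amplification.* Suppose that (2) holds and all cost checks pass. We show by induction that $s_j\ge s_0/\pi_j$, which is trivial for $j=0$. If it holds for $j$, then
$$\omega_j=\frac{\pi_js_j}{Q_j}\ge2^{-10}4^j\varepsilon\ge2c_j .$$
Hence $\sigma_j\ge\omega_j/2$, and
$$s_{j+1}\ge|\langle\theta_{j+1},u\rangle|=2^9\sigma_j\beta_j\ge \frac{s_j}{\rho_j}\ge\frac{s_0}{\pi_{j+1}} .$$
At $j=J-1$, this display and (2) give
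$$\|\theta_J\|\,\|u\|\ge \frac{s_0}{\pi_J}\ge \frac{G\|u\|\beta_{-1}}{n\pi_J}>G\|u\| .$$
The test therefore rejects. ∎

#### A.1.2 Proof of Proposition 2.3

By Theorem 2.2 and Hoeffding's inequality, a vote on a false claim at counter value $m$ succeeds with conditional probability at most $e^{-L_m/8}\le\alpha/(m(m+1))$.

Fix $m$, and consider the first vote on a false claim held while the counter equals $m$. If this vote fails, the counter leaves $m$ permanently. So some false claim succeeds at counter value $m$ only if this first one does. Summing over $m$ gives $\alpha$. ∎

### A.2 Proofs of Section 3

#### A.2.1 Proof of Proposition 3.1

Write $D=D_\varepsilon$. Consider a probe whose target satisfies $\|\theta\|\le\epsilon_0/D\le G$. We claim that
$$\langle\theta,x-a\rangle-f(x)+f(a)\le2\epsilon_0\qquad\text{for all }x\in\mathcal X. \tag{3}$$
For $\|x-a\|\le D$ this follows from $\Delta(a)\le\epsilon_0$. Points farther than $D$ from $a$ are not $\varepsilon$-optimal. For such $x$, convexity gives $f(x)-f(a)\ge(\varepsilon-\epsilon_0)\|x-a\|/D\ge\langle\theta,x-a\rangle$.

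*The residual.* Nonexpansiveness of $\Pi$, convexity and (3) imply
$$\mathbb E_{t-1}\|x_{t+1}-a\|^2\le\|x_t-a\|^2+4\eta\epsilon_0+4\eta^2G^2=\|x_t-a\|^2+8\eta^2G^2 .$$
Fix $k\ge4$ and put $R=k\eta G\sqrt n$. Apply Ville's inequality to the nonnegative supermartingale $\|x_t-a\|^2+8\eta^2G^2(n+1-t)$. With probability at least $1-8/k^2$, all of $x_1,\dots,x_{n+1}$ lie within distance $R$ of $a$. Since $r=(a-x_{n+1})/(\eta n)$, we then have $\|r\|\le kG/\sqrt n$.

*The cost.* By the definition of $\nu_t$,
$$\begin{aligned}\langle g_t-\theta,x_t-a\rangle+\langle\nu_t,x_{t+1}-a\rangle&=\langle g_t-\theta,x_t-x_{t+1}\rangle+\tfrac1\eta\langle x_t-x_{t+1},x_{t+1}-a\rangle\\&\le2\eta G^2+\tfrac1{2\eta}\big(\|x_t-a\|^2-\|x_{t+1}-a\|^2\big).\end{aligned}$$
Averaging over $t$ and using (3) gives
$$h+\frac1n\sum_tY_t\le4\epsilon_0+\frac1n\sum_t\big(f(x_t)-f(a)-\langle g_t',x_t-a\rangle\big).$$
Multiply the last summands by $\mathbf 1\{\|x_t-a\|\le R\}$. They become martingale differences with variance at most $G^2R^2$. Their average exceeds $kGR/\sqrt n=k^2\epsilon_0$ with probability at most $1/k^2$.

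When the iterates stay within distance $R$ of $a$, the square-root term of the cost is at most $3GR/\sqrt n=3k\epsilon_0$. So, outside an event of probability $9/k^2$,
$$\|r\|\le kG/\sqrt n,\qquad c\le(4+3k+k^2)\epsilon_0\le2k^2\epsilon_0 .$$

*The rounds.* Use $k_j=32(j+1)$ in round $j$. Then $2k_j^2\epsilon_0\le2^{-11}4^j\varepsilon$, so the cost check passes. Since $\operatorname{tr}S_j\le G^2(2/n+d/n^2)$, we have $\|\zeta_j\|\le k_jG(2/\sqrt n+\sqrt d/n)$ outside an event of probability $1/k_j^2$. Hence
$$\|\theta_{j+1}\|\le2^{14}JG\big(4/\sqrt n+\sqrt d/n\big)\le\epsilon_0/D$$
when $n\ge CN_\varepsilon J^2$. The same bound holds for $\theta_0$ outside an event of probability $2^{-10}$.

By induction on $j$, the test accepts outside an event of probability $2^{-10}+\sum_j19/k_j^2<1/16$. ∎

#### A.2.2 Proof of Theorem 3.2

Validity follows from Proposition 2.3.

Consider a pair $(n,K)$ with $n\ge CN_\varepsilon\max\{J(n)^2,\log 8K\}$ and $2^K\ge G\|x_{\rm in}-x^\star\|/\varepsilon$. For large enough $C$ we have $R_0\ge2D_\varepsilon$, so the ball of the first stage contains $x^\star$.

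Suppose the ball of stage $i$ contains $x^\star$. The usual telescoping argument gives $\frac1n\sum\langle g_t,x_t-x^\star\rangle\le GR_i/\sqrt n$, and each summand is at most $2GR_i$ in absolute value. By the Azuma–Hoeffding inequality, with probability at least $1-1/(8K)$ the average iterate satisfies
$$\Delta(\bar x)\le4GR_i\sqrt{\log(8K)/n}=2^i\epsilon_0 .$$
By convexity, $\|\bar x-x^\star\|\le D_\varepsilon\max\{1,\Delta(\bar x)/\varepsilon\}\le R_i/2$. So the next ball contains $x^\star$.

Thus $\Delta(a)\le\epsilon_0$ with probability at least $7/8$. In that case Proposition 3.1 and Markov's inequality show that the vote fails with probability at most $1/8$. The pair therefore succeeds with probability at least $3/4$.

Fix a power of two $K\ge2$ that meets the second condition and has $K\lesssim\ell$. The first condition then holds for all $n$ above a threshold of order $N_\varepsilon\ell^2$. So there is a level $p^\star$, with $2^{p^\star}\lesssim N_\varepsilon\ell^3$, such that every level $p\ge p^\star$ contains a suitable pair.

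During level $p$ the counter is at most $p^2$, so the level uses at most $Cp2^p\log(p/\alpha)$ queries. Since $p^\star\lesssim\ell$,
$$\mathbb E\tau\lesssim\sum_p4^{-(p-p^\star)_+}\,p\,2^p\log(p/\alpha)\lesssim N_\varepsilon\ell^4\log(\ell/\alpha).\qquad∎$$

### A.3 Proofs of Section 4

#### A.3.1 Proof of Proposition 4.1

Here "large $n$" refers to a threshold depending only on the instance. For $x,x'\in\mathcal N$ we have $\nabla f(x')-\nabla f(x)=\bar H(x'-x)$, where $\bar H$ is an average of Hessians. A good pilot gives
$$\|(I-M\bar H)v\|_H\le3\kappa\|v\|_H,\qquad\|(I-\bar HM)v\|_*\le3\kappa\|v\|_*,\qquad\|Mv\|_H\le2\|v\|_* . \tag{4}$$

For a pair $(n,z)$ with $1\le z\le n^{1/4}$, put $n_j=\lceil2^{-j}n\rceil$, $\rho^2=(\Gamma+\Lambda z)/n$ and $\rho_j^2=(1+j)2^j\rho^2$. Since $\Lambda\le\Gamma$,
$$\frac{\Gamma+\Lambda(z+j)}{n_j}\le\rho_j^2\le4^j\rho^2 . \tag{5}$$
Also $2^{J(n)}\le8n^{1/4}$. Hence $\max_{j\le J}\rho_j\to0$ uniformly in $z$. For large $n$, Lemma B.3 applies to batches of size $n_j$ at level $z+j$, for all $j<J$.

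*The anchor.* Suppose the iterate $x$ before the step with index $j$ lies in $\mathcal N$. By (4), (5) and Lemma B.3, outside an event of probability $2e^{-z-j}$,
$$\|x-M\bar g-x^\star\|_H\le3\kappa\|x-x^\star\|_H+8\rho_j .$$
For large $n$ the new point lies in $\mathcal N$, and the projection is inactive. Outside an event of probability $4e^{-z}$, we obtain
$$\|a-x^\star\|_H\le O\big((3\kappa)^J\big)+8\rho\sum_{j\ge0}(6\kappa)^j\le9\rho,$$
where we used $(3\kappa)^J\le n^{-2}$. This proves (i), and it gives $\|\nabla f(a)\|_*\le10\rho$.

*One test.* Condition on such an anchor. Put $z'=5+2z/L$, and define $n_j'$, $\rho'$ and $\rho_j'$ from the pair $(n',z')$. Since $n'\ge\sqrt n$, we have $z'\le n'^{1/4}$ for large $n$. From $n/L\le n'\le2n/L$ and $L\ge2$ we get
$$\rho^2\le\rho'^2\le6(\Gamma L+\Lambda z)/n. \tag{6}$$

We show by induction that $\|\theta_j\|_*\le2^{15}\rho_j'$. For $j=0$ and large $n$, Gaussian concentration gives this outside an event of probability $e^{-z'}$.

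Suppose it holds for $j$. Then the points $x=a\pm M\theta_j$ lie in $\mathcal N$. Apply Lemma B.3 at level $z'+j$ to the four batches of the round, namely $(g_t)$ and $(g_t')$ for each sign. On the resulting event, $S_j\preceq5\Sigma/n_j'$ for large $n$. Gaussian concentration then gives, outside an event of probability $e^{-z'-j}$,
$$\|\zeta_j\|_*\le\sqrt{5/n_j'}\,\Big(\sqrt\Gamma+\sqrt{2\Lambda(z'+j)}\Big)\le4\rho_j' .$$
Each residual equals $\nabla f(a)\pm(\bar HM-I)\theta_j$ plus the noise of its batch. So $\|r_j^\pm\|_*\le14\rho_j'+3\kappa\|\theta_j\|_*$, and
$$\|\theta_{j+1}\|_*\le2^{14}\rho_j'+\tfrac38\|\theta_j\|_*\le2^{15}\rho_{j+1}' .$$
This closes the induction. In particular, the final target has norm at most $G$ for large $n$.

On the same events, $\|x-a\|_H\lesssim\rho_j'$, and the batch means satisfy $\|\bar g\|_*+\|\bar g'\|_*\lesssim\rho_j'$. The three parts of the cost are then bounded as follows:

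- The average of the $Y_t$ is $\langle\bar g-\bar g',x-a\rangle\lesssim\rho_j'^2$.
- The second-moment bounds give $(\sum Y_t^2)^{1/2}/n_j'\le2\sqrt{2\Lambda/n_j'}\,\|x-a\|_H\lesssim\rho_j'^2$.
- For large $n$ we have $2G\|x-a\|/n_j'\le\rho_j'^2$, because $1/n_j'=o(\rho_j')$.

By (5) and (6), $c_j\lesssim4^j(\Gamma L+\Lambda z)/n$. All cost checks therefore pass if $C_0$ is a large enough universal constant. The excluded events have total probability at most $e^{-z'}(1+9\sum_je^{-j})\le16e^{-z'}$.

*The vote.* Given the anchor, the tests are independent. More than half of them reject with probability at most $2^L(16e^{-z'})^{L/2}\le e^{-z}$. Together with (i), this proves (ii). ∎

#### A.3.2 Proof of Theorem 4.2

Validity follows from Proposition 2.3.

For small $\varepsilon$ and all $m$ at once, $B_m$ exceeds the threshold of Proposition 4.1, $L_m\le\sqrt{B_m}$, and $\log B_m\ge\max\{2\Gamma,4\}$. After a good pilot,
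$$n\ge3C_0\Gamma L_m/\varepsilon\ge C_0(\Gamma L_m+4\Lambda)/\varepsilon .$$
By Proposition 4.1 with $z=4$, attempt $m$ fails with conditional probability at most $5e^{-4}+O(B_m^{-1/2})\le1/4$.

Moreover, $\mathbb E\min\{\hat\Gamma,\log B_m\}\le2\Gamma+O(B_m^{-1/2}\log B_m)\le3\Gamma$. Each pilot is independent of the earlier attempts, so
$$\mathbb E\tau\lesssim\sum_{m\ge1}4^{1-m}\Big(B_m+d+L_m+\frac{\Gamma L_m}{\varepsilon}\Big)\lesssim\frac{\Gamma\log(1/\alpha)}{\varepsilon}+o(1/\varepsilon).\qquad∎$$

#### A.3.3 Proof of Theorem 4.3

Validity follows from Proposition 2.3.

In epoch $k$ the counter is at most $k$. For large $k$, Proposition 4.1 therefore applies with $z=2\log(k+1)$. The vote fails with probability at most $5(k+1)^{-2}+O(2^{-k/2})$.

By the Borel–Cantelli lemma, almost surely all but finitely many pilots are good and all but finitely many votes succeed. In particular, $L_m$ is eventually constant. For large $k$, every time $t$ in epoch $k+1$ satisfies $2^k\le t\lesssim2^k$ and
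$$U_t\lesssim2^{-k}(\Gamma L_m+\Lambda\log k).$$
Since $\log\log t/\log k\to1$, the claim follows. ∎

### A.4 Proofs of Section 5

#### A.4.1 Proof of Lemma 5.3

*Construction.* Put $\lambda_0=0$, $\delta_l=\lambda_l-\lambda_{l-1}$, $w_i=1/\lambda_i$, and
$$K_l=\frac1\Gamma\sum_{i\ge l}w_i,\qquad T_l=\sum_{i\ge l}K_i^2w_i .$$
Then $1=K_1>\dots>K_d>K_{d+1}=0$, and
$$T_l=\Gamma\sum_{i\ge l}K_i^2(K_i-K_{i+1})\ge\Gamma K_l^3/3. \tag{7}$$

Let $\mathcal Q=\{q\in\mathbb R^d:\frac12\ge q_1\ge\dots\ge q_d\ge0\}$. For $q\in\mathcal Q$, set $A_i=\sum_{l\le i}\delta_lq_l$ and $t_i=w_iA_i$. Each $t_i$ is a running weighted average of $q_1,\dots,q_i$, so $\frac12\ge t_1\ge\dots\ge t_d\ge0$. With $y_i=\sqrt{\lambda_i}\,x_i$, define
$$F(x,q)=\sum_i\frac{(y_i-t_is_iK_i)^2}{2(1-t_i)}+\frac12\sum_iK_i^2\Big(w_i\sum_{l\le i}\delta_lq_l^2-t_i^2\Big)-\frac{t_1}4,$$
$$\Phi_s(x)=\min_{q\in\mathcal Q}F(x,q).$$

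The first sum consists of quadratic-over-linear terms, and the second consists of variances. So $F$ is jointly convex, and $\Phi_s$ is convex. Also $\Phi_s(x)-x^\top Hx$ is a minimum of concave functions, hence concave. Thus $\Phi_s$ has a Lipschitz gradient, equal to $\nabla_xF(x,q)$ at any minimizer $q$.

Put $b_i=s_iK_i-y_i$. Expanding the squares gives
$$F=\tfrac12\|y\|^2+\tfrac12\sum_l\delta_lT_lq_l^2-\sum_i\psi_i(t_i)-\frac{t_1}4,\qquad\psi_i(t)=\frac{K_i^2(t+t^2)}2-\frac{b_i^2\,t}{2(1-t)} .$$
Taking $q=0$ shows that $\varphi_s\ge0$. The bound $\psi_i\le3/8$ shows that $\varphi_s\le d$.

*Property (ii).* Both sums in the definition of $F$ have nonnegative terms. Hence
$$F\ge\tfrac12(y_1-t_1s_1)^2-\frac{t_1}4\ge-\frac{|y_1|}4-\frac1{32},$$
which is at least $-1/16$ when $\|y\|\le1/8$.

Let $x_s$ be the point with $y_i=s_iK_i/2$. At $x_s$ and $q\equiv1/2$ both sums vanish, so $\Phi_s(x_s)\le-1/8$. The bound on $\mathbb E_s\,x_sx_s^\top$ follows from $K_i\le1$.

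*Optimality conditions.* Fix $x$ and $s$, and let $q$ be a minimizer. Put
$$\beta_i=\frac{b_i^2}{(1-t_i)^2},\qquad m_i=\tfrac12(K_i^2-b_i^2)=s_iK_iy_i-\tfrac12y_i^2 .$$
Differentiating in $x$ gives $\|\nabla\varphi_s(x)\|^2=\sum_i\beta_iw_iA_i^2$. Since $(1-t)^{-2}\ge1+2t$,
$$\psi_i'(t_i)=\tfrac12K_i^2(1+2t_i)-\tfrac12\beta_i\le\min\big\{K_i^2-\tfrac12\beta_i,\ (1+2t_i)m_i\big\}. \tag{8}$$
Suppose $q-\eta\tilde q\in\mathcal Q$ for all small $\eta>0$, and let $\tilde t_i=w_i\sum_{l\le i}\delta_l\tilde q_l$. Optimality of $q$ gives
$$\sum_l\delta_lT_lq_l\tilde q_l\le\sum_i\psi_i'(t_i)\tilde t_i+\tilde t_1/4. \tag{9}$$
We use two choices of $\tilde q$.

*First direction.* Take $\tilde q_l=q_l(A_l+A_{l-1})$, with $A_0=0$. This is feasible because $q-\eta\tilde q$ is a product of two nonnegative nonincreasing sequences and is at most $q$.

Here $\tilde t_i=w_iA_i^2$, and the left side of (9) is nonnegative. The first bound in (8) and $K_1=1$ give
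$$\|\nabla\varphi_s(x)\|^2\le3\sum_iK_i^2w_iA_i^2 .$$
In particular $\nabla\varphi_s$ is bounded, which completes (i).

Put $u_l=\delta_lT_lq_l$ and $R_l=\sum_{k\ge l}u_k$. Minkowski's inequality, (7) and summation by parts yield
$$\|\nabla\varphi_s(x)\|\le\sqrt3\sum_l\frac{u_l}{\sqrt{T_l}}\le\frac3{\sqrt\Gamma}\Big(R_1+\sum_{l\ge2}R_l\big(K_l^{-3/2}-K_{l-1}^{-3/2}\big)\Big). \tag{10}$$

*Second direction.* Fix $l$. For $i\ge l$, let $e_i=1-\lambda_{l-1}/\lambda_i\in[0,1]$. Put
$$W_l=\max_{l-1\le k\le d}\ \sum_{i=l}^ke_im_i\ \ge0 .$$
We claim that
$$R_l\le2W_l+\tfrac14\mathbf 1\{l=1\}. \tag{11}$$
This is trivial if $q_l=0$. Otherwise, let $p\ge l$ be the last index with $q_p>0$, and take the feasible direction $\tilde q_k=\mathbf 1\{l\le k\le p\}$. The left side of (9) is then $R_l$. We have $\tilde t_i=0$ for $i<l$, and for $i\ge l$,
$$\tilde t_i=e_i\,\omega_i,\qquad\omega_i=\frac{\lambda_{\min\{i,p\}}-\lambda_{l-1}}{\lambda_i-\lambda_{l-1}}\quad(\text{with }0/0=1).$$
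The weights $(1+2t_i)\omega_i$ are nonincreasing in $i$ and lie in $[0,2]$. The second bound in (8) and summation by parts give (11).

*Averaging over the signs.* The numbers $e_i$ and $y_i$ do not depend on $s$. For $i\ge l$ we have $e_iK_i^2\le K_l^2$, so
$$\mathbb E_s\exp\Big(\frac{e_im_i}{K_l^2}\Big)\le\exp\Big(\frac{e_i^2K_i^2y_i^2}{2K_l^4}-\frac{e_iy_i^2}{2K_l^2}\Big)\le1 .$$
The $m_i$ are independent. Ville's inequality gives $\mathbb P_s(W_l\ge v)\le e^{-v/K_l^2}$, and so $\mathbb E_sW_l^2\le2K_l^4$. By (11), $(\mathbb E_sR_l^2)^{1/2}\le4K_l^2$. Finally,
$$\sum_{l\ge2}K_l^2\big(K_l^{-3/2}-K_{l-1}^{-3/2}\big)\le\int_0^1\tfrac32v^{-1/2}\,dv=3 .$$
Taking $L^2$ norms in (10) gives $(\mathbb E_s\|\nabla\varphi_s(x)\|^2)^{1/2}\le48/\sqrt\Gamma$, which is (iii). ∎

#### A.4.2 Proof of Theorem 5.1

Make an affine change of variables so that $x^\star=0$, $\Sigma=I$, and $H$ is diagonal with nondecreasing entries $\lambda_i$. Then $\Gamma=\sum_i1/\lambda_i$ and $\Lambda=1/\lambda_1$.

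*The alternatives.* Put $\eta=1/(64d)$ and $\rho=16\sqrt\varepsilon$. Choose an open ball $\mathcal B\subset\mathcal X$ centered at $0$ on which $f$ is $C^2$, $\nabla^2f\succeq(1-\eta/2)H$ and $\Sigma(x)\succeq I/2$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, compactly supported in $\mathcal B$, and equal to $1$ near $0$. With $\varphi_s$ from Lemma 5.3, define
$$\Psi_s(x)=(1-\eta)\chi(x)\rho^2\varphi_s(x/\rho),\qquad f_s=f-\Psi_s .$$

Convexity of $\Phi_s$ gives $\nabla^2\varphi_s\preceq H$ almost everywhere. With Lemma 5.3(i), this yields $\nabla^2\Psi_s\preceq(1-\eta)H+O(\rho)I$ almost everywhere. For small $\varepsilon$, the function $f_s$ is therefore convex on $\mathcal B$. It agrees with $f$ off the support of $\chi$, so it is locally convex, and hence convex, on $\mathcal X$.

Uniformly in $x$ we have $\|\nabla\Psi_s(x)\|\le\rho\|\nabla\varphi_s(x/\rho)\|+O(\rho^2)$. By Lemmas B.4 and 5.3(iii), there are instances $(f_s,P_s)$ with
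$$\sup_x\ \mathbb E_s\,\mathrm{KL}\big(P(\cdot\mid x)\,\|\,P_s(\cdot\mid x)\big)\le2\rho^2\big(2304/\Gamma+o(1)\big). \tag{12}$$

*Separation.* Uniformly over $x'$ in any bounded set,
$$f_s(\rho x')=f(0)+\rho^2\big(\Phi_s(x')+\eta\varphi_s(x')+o(1)\big).$$
For small $\varepsilon$, every $x$ with $\Delta(x)\le\varepsilon$ has $x^\top Hx\le4\varepsilon=\rho^2/64$. By Lemma 5.3(i) and (ii), such a point satisfies
$$f_s(x)-f_s(\rho x_s)\ge\rho^2\big(3/64-o(1)\big)>\varepsilon. \tag{13}$$
So no point is $\varepsilon$-optimal for both $f$ and $f_s$.

*Change of measure.* We may assume $\mathbb E\tau_\varepsilon<\infty$. The event $\{\tau_\varepsilon<\infty,\ \Delta(\hat x_\varepsilon)\le\varepsilon\}$ has probability at least $1-\alpha$ under $P$ and at most $\alpha$ under each $P_s$.

Let $X_t$ be the $t$-th query point, and let $\mathrm{kl}$ denote binary relative entropy. Apply the chain rule and data processing at time $\min\{\tau_\varepsilon,n\}$, and let $n\to\infty$. This gives
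$$\tfrac14\log(1/\alpha)\le\mathrm{kl}(1-\alpha,\alpha)\le\mathbb E\sum_{t\le\tau_\varepsilon}\mathrm{KL}\big(P(\cdot\mid X_t)\,\|\,P_s(\cdot\mid X_t)\big).$$
The expectation is under $P$, which does not depend on $s$. Averaging over $s$ and using (12) with $\rho^2=256\varepsilon$ proves the first claim.

*A known modulus.* In this paragraph, norms and traces refer to the original coordinates. Apply the construction to $f-\frac\mu2\|x-x^\star\|^2$, and then add the quadratic term back. The Hessian $H_0=H-\mu I$ satisfies $H/2\preceq H_0\preceq H$. So the alternatives are $\mu$-strongly convex, and $\operatorname{tr}(H_0^{-1}\Sigma)\ge\Gamma$.

The added term is nonnegative. By Lemma 5.3(ii), its average over $s$ at the comparison point in (13) is at most $\mu\rho^2\operatorname{tr}(H_0^{-1})/8\le\rho^2/256$. It is thus at most $\rho^2/128$ for at least half of the sign vectors. For these, (13) holds with $5/128$ in place of $3/64$. Averaging over them alone costs a factor of two in (12). ∎

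#### A.4.3 Proof of Theorem 5.2

Use the coordinates, ball and cutoff of the preceding proof, with $\chi$ chosen so that $\|x\|\,\|\nabla\chi(x)\|\le3$. Put
$$t_k=k!,\qquad\beta_k^2=\frac{\log k}{256\,t_k},\qquad f_k(x)=f(x)-\beta_k\chi(x)x_1 .$$
For large $k$, the function $f_k$ is convex. Under the additional hypothesis of the theorem it is $\mu$-strongly convex, provided $\mathcal B$ is small enough. Lemma B.4 gives oracles $P_k$ whose relative entropy to $P$ is at most $32\beta_k^2$ per query.

We have $\inf f_k\le f(0)-(1/2-o(1))\Lambda\beta_k^2$. A point with $\Delta(x)\le\Lambda\beta_k^2/32$ has $|x_1|\le(1/4+o(1))\Lambda\beta_k$, so its suboptimality for $f_k$ is at least $(1/4-o(1))\Lambda\beta_k^2$. By validity, the event
$$E_k=\big\{\Delta(\hat x_{t_k})\le U_{t_k}\le\Lambda\beta_k^2/32\big\}$$
has $\mathbb P_k(E_k)\le\alpha$ for large $k$.

Let $\mathcal G_k$ be the history at time $t_{k-1}$, and let $\pi_k=\mathbb P_k(E_k\mid\mathcal G_k)$. The relative entropy of the two laws on $\mathcal G_k$ is at most $(\log k)/(8k)\to0$. The inequalities of Markov and Pinsker give $\mathbb P(\pi_k>1/2)\le2\alpha+o(1)$.

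Given $\mathcal G_k$, the relative entropy up to time $t_k$ is at most $(\log k)/8$. Data processing and the bound $\mathrm{kl}(p',p)\ge p'\log(1/p)-\log2$ yield
$$\mathbb P(E_k^c\mid\mathcal G_k)\ge\tfrac14k^{-1/4}\,\mathbf 1\{\pi_k\le1/2\}.$$

Let $\mathcal A=\{\sum_k\mathbb P(E_k^c\mid\mathcal G_k)<\infty\}$. On $\mathcal A$, the set $\{k:\pi_k\le1/2\}$ has density zero. Fatou's lemma, applied to the running averages of $\mathbf 1\{\pi_k>1/2\}$, gives $\mathbb P(\mathcal A)\le2\alpha$.

Off $\mathcal A$, the conditional Borel–Cantelli lemma shows that almost surely $E_k$ fails infinitely often. If the confidence sequence also covers, then $U_{t_k}>2^{-13}\Lambda\log k/t_k$ infinitely often. Since $\log\log t_k/\log k\to1$, the theorem follows. ∎

#### A.4.4 Proof of Proposition 5.4

Take $\varepsilon$-optimal points $y,y'$ at distance $D=D_\varepsilon$. Put $e=(y-y')/D$ and $\beta=6\varepsilon/D\le G/4$. Let the oracle return $\nabla f(x)\pm Ge/2$ with equal probabilities.

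Shifting these probabilities by $\beta/G$ gives oracles for $f\pm\beta\langle e,\cdot\rangle$. The relative entropy from the original oracle to either one is at most $4\beta^2/G^2$ per query.

Every $x$ satisfies $\langle e,y-x\rangle\ge D/2$ or $\langle e,x-y'\rangle\ge D/2$. It is therefore at least $2\varepsilon$-suboptimal for one of the two alternatives. Assume $\mathbb E\tau<\infty$. For one alternative, the event that the output is $2\varepsilon$-suboptimal for it has probability at least $1/2$ under the original oracle and at most $\alpha$ under its own.

The change of measure in A.4.2 now gives $4\beta^2G^{-2}\,\mathbb E\tau\ge\mathrm{kl}(1/2,\alpha)\gtrsim\log(1/\alpha)$. ∎

## B Supporting Lemmas

The first lemma is a form of Lenglart's inequality.

**Lemma B.1 (Self-normalized Chebyshev inequality).** Let $Z_1,\dots,Z_n$ be adapted, with $|Z_t|\le b_t$ for finite predictable $b_t$. Put $V=\sum_tZ_t^2+\max_tb_t^2$. For all $s,v>0$,
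$$\mathbb P\Big(\sum_t(\mathbb E_{t-1}Z_t-Z_t)\ge s,\ V\le v\Big)\le\frac v{s^2}.$$

*Proof.* The indicators $I_t=\mathbf 1\{\sum_{i<t}Z_i^2+\max_{i\le t}b_i^2\le v\}$ are predictable and nonincreasing. They satisfy $\sum_tI_tZ_t^2\le v$. So the martingale $\sum_tI_t(\mathbb E_{t-1}Z_t-Z_t)$ has second moment at most $v$. On $\{V\le v\}$ all $I_t$ equal one, and Chebyshev's inequality applies. ∎

**Lemma B.2 (Pilot).** On a regular instance, the pilot with budget $B$ is good with probability $1-O(B^{-1/2})$.

*Proof.* The standard bound for averaged projected SGD gives
$$\mathbb E\Delta(\tilde x)\le\frac{G(1+\|x_{\rm in}-x^\star\|^2)}{2\sqrt B}.$$
By convexity and $H\succ0$, the function $\Delta$ is bounded away from zero outside any fixed neighborhood of $x^\star$. So $\tilde x$ lies in that neighborhood with probability $1-O(B^{-1/2})$.

For a small neighborhood and large $B$, the conditional means of $\hat H$ and $\hat\Sigma$ are as close to $H$ and $\Sigma$ as we wish. Their entries have conditional variance $O(B^{-1/2})$. Chebyshev's inequality and continuity of matrix inversion complete the proof. ∎

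**Lemma B.3 (Batches near the minimizer).** Fix a regular instance. Let $g_1,\dots,g_p$ be responses at i.i.d. points of $\mathcal N$, or at one fixed point of $\mathcal N$. Suppose $p$ exceeds a threshold depending only on the instance, and $1\le z\le\sqrt p$. With probability at least $1-2e^{-z}$,
$$\|\bar g-\mathbb E\bar g\|_*\le4\sqrt{(\Gamma+\Lambda z)/p},\qquad\frac1p\sum_tg_tg_t^\top\preceq2\Sigma .$$

*Proof.* We use the following consequence of Bousquet's inequality [5]. Consider $p$ i.i.d. centered vectors of norm at most $b$, whose covariance has trace $T$ and largest eigenvalue $\lambda$. With probability at least $1-e^{-z}$, their average has norm at most
$$2\sqrt{T/p}+\sqrt{2\lambda z/p}+4bz/(3p).$$

Apply this to $H^{-1/2}(g_t-\mathbb Eg_t)$, for which $T\le\frac32\Gamma$ and $\lambda\le\frac32\Lambda$. The first two terms sum to at most $3\sqrt{(\Gamma+\Lambda z)/p}$. The third is at most $\sqrt{\Lambda z/p}$ for large $p$.

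Since $\mathbb Eg_tg_t^\top\preceq\frac32\Sigma$ and $\Sigma\succ0$, Hoeffding's inequality applied entrywise bounds the failure probability of the second claim by $2d^2e^{-cp}$. Here $c>0$ depends on the instance. This is at most $e^{-z}$ for large $p$. ∎

**Lemma B.4 (Perturbed oracles).** Work in the coordinates of A.4.2. Let $\Psi$ be $C^1$ and compactly supported in $\mathcal B$, with $f-\Psi$ convex. Suppose $\sup\|\nabla\Psi\|$ is below a threshold depending only on the instance. Then there is an instance $(f-\Psi,P')$ such that, for every $x$, the relative entropy between $P(\cdot\mid x)$ and $P'(\cdot\mid x)$, in either order, is at most $2\|\nabla\Psi(x)\|^2$.

*Proof.* Keep $P'=P$ outside $\mathcal B$. For $x\in\mathcal B$, let $P'(\cdot\mid x)$ have density $1+\upsilon(g)$ with respect to $P(\cdot\mid x)$, where
$$\upsilon(g)=-\big\langle\Sigma(x)^{-1}\nabla\Psi(x),\,g-\nabla f(x)\big\rangle .$$
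Then $\mathbb E\upsilon=0$. Since $g$ is bounded, $|\upsilon|\le1/2$ when $\nabla\Psi$ is small.

The support is unchanged, so the bound $G$ still holds in the original coordinates. The new mean is $\nabla f(x)-\nabla\Psi(x)$. It satisfies the subgradient inequality for $f-\Psi$ near $x$, and hence everywhere by convexity.

For $|\upsilon|\le1/2$ we have $-\log(1+\upsilon)\le-\upsilon+\upsilon^2$ and $(1+\upsilon)\log(1+\upsilon)\le\upsilon+\upsilon^2$. Both relative entropies are therefore at most
$$\mathbb E\upsilon^2=\nabla\Psi(x)^\top\Sigma(x)^{-1}\nabla\Psi(x)\le2\|\nabla\Psi(x)\|^2 .\qquad∎$$
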